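\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Minimax Efficiency of Finite-Difference Stochastic Gradient Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lam, Li and Zhang proved that central finite differences are nearly minimax optimal among all gradient estimators built from noisy function values. This paper proves their theorem in a few lines, with a better constant, using a truncated linear function and an unbiased oracle that usually returns zero. The same function gives their bounds for linear estimators. A second short proof treats Gaussian noise and determines the minimax risk in every dimension up to an absolute constant.
\end{abstract}

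\section{Introduction}
A simulation model often gives access to a function $f$ on $\mathbb R^p$ only through unbiased noisy evaluations. The usual estimator of a gradient of $f$ is then the central finite difference (CFD). Suppose that the second-order Taylor remainder at the point of interest is at most $a/6$ times the cubed $\ell_q$-distance, where $q\in\{1,2,\infty\}$, and that the noise has variance at most $b$. With $n$ evaluations, CFD has mean squared error (MSE) of order $p^{5/3}(ab/n)^{2/3}$.

Lam, Li and Zhang \cite{llz} asked whether any other scheme can do much better. Their main result (Theorems 4 and 5 there) is that every estimator, with any choice of $n$ design points, has worst-case MSE at least
\begin{equation}\label{target}
\frac1{16}\Big(\frac{3ab}{en}\Big)^{2/3}\times
\begin{cases}p,&q=1,\\ 1,&q=2,\infty.\end{cases}
\end{equation}
For linear estimators they gave sharper bounds (Theorems 1 and 2 there), which CFD attains when $p=1$.

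We prove \eqref{target}, for all $n$, $p$ and $q$, with $1/16$ raised to $4^{-2/3}$. In one dimension this places CFD within a factor $1.36$ of the minimax risk, where \eqref{target} gives about $8.6$. We also recover the linear bounds. Finally, for Gaussian noise we prove a bound that implies \eqref{target} and has the correct power of $p$. The separate observation in \cite{llz} on random perturbation schemes is not revisited.

The simplification comes from the choice of noise. The proof of \eqref{target} in \cite{llz} takes the noise to be Gaussian. It then needs a reduction to testing, the Neyman--Pearson lemma, an inequality relating testing error to Kullback--Leibler (KL) divergence, a lemma of Donoho and Liu \cite{dl}, and the solution of a modulus-of-continuity problem for each norm. The model, however, restricts only the mean and variance of an evaluation. If $f$ is uniformly small, an admissible oracle may return zero almost every time. With probability above one half the estimator then sees only zeros, and so gives the same answer for $f$ and $-f$. It remains to exhibit one small function with a large gradient, which takes one use of the AM--GM inequality. The entire proof of \eqref{target} consists of Lemma \ref{ramp} and the proofs of Theorems \ref{gen1} and \ref{genp}, and it uses none of the five tools above. The linear proofs in \cite{llz} are already elementary, so the gain there is smaller.

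Several ingredients have precedents. Two distributions sharing a large atom at zero give lower bounds for mean estimation in \cite{dllo}, and rarely informative gradient oracles are used in \cite{arjevani,ou}. Testing a linear estimator on a single function follows the hardest-subproblem idea of \cite{dl,donoho}. Our Gaussian argument is the van Trees method \cite{gl}, applied to soft-thresholded functions of the kind found in \cite{sy,llz}. What is added here is the use of these devices to shorten and sharpen the analysis of \cite{llz}.

We know of no later proof of \eqref{target}. The nearest lower bounds also rest on testing: \cite{ah} applies Fano's inequality to gradient estimation on a bounded domain, and \cite{alt} uses two hypotheses for the optimization of derivatives. Sharp dimension dependence for zeroth-order optimization over globally smooth classes is obtained in \cite{zhang,loginov}. The argument of \cite{zhang} combines a radially cut-off linear function with Assouad's method and Pinsker's inequality; read as a bound for gradients, it gives order $p^{4/3}n^{-2/3}$ for $q=2$. The sequel \cite{llp} studies asymptotic minimaxity within finite-difference schemes.

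Section \ref{sec:lin} introduces the model and the truncated function, and treats linear estimators. Section \ref{sec:gen} proves the main theorem, and Section \ref{sec:con} concludes. The appendix contains the multi-dimensional linear proof.

\section{Linear Minimax Risk}\label{sec:lin}
Throughout, the point of interest is translated to the origin, $a,b>0$ are fixed, and
\[
r_n=(ab/n)^{2/3},\qquad c=(3/16)^{1/3}.
\]

\subsection{Single-Dimensional Case}
Let $\mathcal A$ be the class of functions $f:\mathbb R\to\mathbb R$ for which $f''(0)$ exists and
\[
\Big|f(x)-f(0)-f'(0)x-\tfrac12f''(0)x^2\Big|\le\frac a6|x|^3\qquad\text{for all }x.
\]
An \emph{oracle} for $f$ answers a query $x$ with a random variable of mean $f(x)$ and variance at most $b$. As in \cite{llz}, nothing else is assumed about its distribution. We choose design points $x_1,\dots,x_n$ and receive independent answers $Y_1,\dots,Y_n$. The \emph{risk} of an estimator of $f'(0)$ is the supremum of its MSE over all $f\in\mathcal A$ and all oracles for $f$. An estimator is \emph{linear} if it has the form $\sum_jw_jY_j$ with fixed weights. For even $n$, CFD with step $\delta$ is the linear estimator that queries each of $\pm\delta$ exactly $n/2$ times, with weights $\pm1/(n\delta)$.

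Our test function is a line of slope $\tau$ truncated at height $M$.

\begin{lemma}\label{ramp}
For $s>0$ let $M=(sb/n)^{1/2}$ and $\tau=(9aM^2/8)^{1/3}$, so that $\tau^2=(9s/8)^{2/3}r_n$. The function
\[
g(x)=\max\{-M,\min\{\tau x,M\}\}
\]
satisfies $|g|\le M$, equals $\tau x$ near $0$, and obeys
\begin{equation}\label{rem}
|g(x)-\tau x|=(\tau|x|-M)_+\le\frac a6|x|^3 .
\end{equation}
In particular $\pm g\in\mathcal A$.
\end{lemma}

\begin{proof}
Only the inequality in \eqref{rem} needs proof. By AM--GM,
\[
\frac a6|x|^3+\frac M2+\frac M2\ \ge\ 3\Big(\frac{aM^2}{24}\Big)^{1/3}|x|=\tau|x|.\qedhere
\]
\end{proof}

This one function already gives Theorem 1 of \cite{llz}.

\begin{theorem}\label{lin1}
For any $n\ge1$, every linear estimator has risk at least $c\,r_n$. For even $n$, CFD with $\delta=(18b/(a^2n))^{1/6}$ has risk exactly $c\,r_n$.
\end{theorem}

\begin{proof}
Take $f=g$ with $s=2$, and noise of variance $b$. The MSE is $\beta^2+b\sum_jw_j^2$, where $\beta=\tau-\sum_jw_jg(x_j)$. By the Cauchy--Schwarz inequality,
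\[
\tau^2=\Big(\beta+\sum_jw_jg(x_j)\Big)^2\le\Big(\beta^2+b\sum_jw_j^2\Big)\Big(1+\frac{nM^2}b\Big).
\]
Hence the MSE is at least $\tau^2/3=c\,r_n$.

The upper bound is the standard calculation. The even Taylor terms cancel in $f(\delta)-f(-\delta)$, so CFD has absolute bias at most $a\delta^2/6$. Its variance is at most $b/(n\delta^2)$, and $a^2\delta^4/36+b/(n\delta^2)=c\,r_n$ for the stated $\delta$.
\end{proof}

\subsection{Multi-Dimensional Case}
For $q\in\{1,2,\infty\}$, let $\mathcal A_q$ be the class of functions $f:\mathbb R^p\to\mathbb R$ for which $\nabla^2f(0)$ exists and
\[
\Big|f(x)-f(0)-\nabla f(0)^Tx-\tfrac12x^T\nabla^2f(0)x\Big|\le\frac a6\|x\|_q^3\qquad\text{for all }x.
\]
The risk of $\widehat\theta$ is now the supremum of $E\|\widehat\theta-\nabla f(0)\|_2^2$ over $f\in\mathcal A_q$ and all oracles, and linear estimators have weights $w_j\in\mathbb R^p$. Put $m=1$ for $q=1,2$ and $m=p$ for $q=\infty$, so that
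\begin{equation}\label{norms}
\|x\|_2^2\le m\|x\|_q^2 .
\end{equation}

Call a linear estimator \emph{sign-aligned} if, at each design point, the entries of the weights attached to that point are all nonnegative or all nonpositive. This is the sign condition of \cite{llz} in the form its proof uses, where repeated points carry equal weights. The appendix explains why repeated points need this care.

\begin{theorem}\label{linp}
For any $n,p\ge1$:
\begin{enumerate}
\item Every linear estimator has risk at least $c\,p^{\gamma}r_n$, where $\gamma=5/3$, $4/3$, $2/3$ for $q=1$, $2$, $\infty$ respectively.
\item If $2p$ divides $n$, then CFD with $n/p$ evaluations on each coordinate axis and $\delta=(18bp/(a^2n))^{1/6}$ has risk at most $c\,p^{5/3}r_n$. For $q=\infty$, CFD along a suitable orthonormal basis, with a suitable step, has risk at most $2c\,p^{2/3}r_n$.
\item Every sign-aligned linear estimator has risk at least $c\,p^{5/3}r_n$ for $q=1,2$, and at least $c\,p\,r_n$ for $q=\infty$.
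\end{enumerate}
\end{theorem}

This recovers Theorem 2 of \cite{llz}, and shows that for $q=1$ CFD is exactly optimal among linear estimators without any sign condition. The proof, in Appendix \ref{app}, is the proof of Theorem \ref{lin1} with a trace in place of $\beta$.

\section{General Minimax Risk}\label{sec:gen}
We now allow any measurable estimator $\widehat\theta=\widehat\theta(Y_1,\dots,Y_n)$. Sections \ref{sec:gen1} and \ref{sec:genp} prove \eqref{target} from Lemma \ref{ramp} alone. Section \ref{sec:gauss} gives an independent proof for Gaussian noise.

\subsection{Single-Dimensional Case}\label{sec:gen1}

\begin{theorem}\label{gen1}
For any $n\ge1$ and any design points, every estimator has risk over $\mathcal A$ at least
\[
\Big(\frac{3ab}{4en}\Big)^{2/3}.
\]
\end{theorem}

\begin{proof}
Take $s=2/3$ in Lemma \ref{ramp} and put $\lambda=M^2/(M^2+b)$. For $f=g$ and for $f=-g$, use the oracle
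\[
Y(x)=\begin{cases}f(x)/\lambda&\text{with probability }\lambda,\\ 0&\text{with probability }1-\lambda.\end{cases}
\]
Its mean is $f(x)$ and its variance is $f(x)^2b/M^2\le b$. For either sign, all $n$ answers are zero with probability at least
\[
(1-\lambda)^n=(1+s/n)^{-n}\ge e^{-s}.
\]
The number $\widehat\theta(0,\dots,0)$ is at distance at least $\tau$ from one of the two derivatives $\pm\tau$. For that sign the MSE is at least $\tau^2e^{-s}=(3/(4e))^{2/3}r_n$.
\end{proof}

By Theorem \ref{lin1}, for even $n$ the risk of CFD exceeds the minimax risk by a factor of at most $(e^2/3)^{1/3}<1.36$. The proof does not refer to the design points. It therefore applies unchanged when each point is chosen as a function of the earlier answers.

\subsection{Multi-Dimensional Case}\label{sec:genp}

\begin{theorem}\label{genp}
For any $n,p\ge1$ and any design points, every estimator has risk over $\mathcal A_q$ at least
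\[
p\Big(\frac{3ab}{4en}\Big)^{2/3}\quad\text{for }q=1,\qquad\qquad
\Big(\frac{3ab}{4en}\Big)^{2/3}\quad\text{for }q=2,\infty.
\]
\end{theorem}

\begin{proof}
Let $u=(1,\dots,1)^T$ if $q=1$ and $u=(1,0,\dots,0)^T$ otherwise, so that $|u^Tx|\le\|x\|_q$. By Lemma \ref{ramp}, the functions $\pm g(u^Tx)$ lie in $\mathcal A_q$, are bounded by $M$, and have gradients $\pm\tau u$ at $0$. The proof of Theorem \ref{gen1} now gives the lower bound $\|u\|_2^2\,\tau^2e^{-s}$.
\end{proof}

These bounds are $4^{4/3}$ times those in \eqref{target}, so the main theorem of \cite{llz} is proved. Applying the upper bound of Theorem \ref{lin1} on each axis gives its corollary, that CFD is optimal up to a factor polynomial in $p$.

\subsection{Gaussian Noise}\label{sec:gauss}
The noise above depends on $f$, as the model permits. The proof in \cite{llz} yields \eqref{target} even for additive $N(0,b)$ noise. That version also has a short proof, which removes the polynomial factor as well.

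\begin{theorem}\label{gauss}
Suppose that $Y_j=f(x_j)+\eta_j$ with independent $\eta_j\sim N(0,b)$. For any $n,p\ge1$, any design points and any estimator,
\[
\sup_{f\in\mathcal A_q}E\|\widehat\theta-\nabla f(0)\|_2^2\ \ge\ 3^{-5/3}r_n\times
\begin{cases}p^{5/3},&q=1,2,\\ p^{2/3},&q=\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
Call the supremum $R$ and assume that it is finite. Let $t_j=\frac a6\|x_j\|_q^3$. For $\theta\in\mathbb R^p$ put
\[
f_\theta(x_j)=\sign(\theta^Tx_j)\,(|\theta^Tx_j|-t_j)_+,
\]
and $f_\theta(x)=\theta^Tx$ away from the design points. Then $f_\theta(x)=\theta^Tx$ near $0$, and $f_\theta\in\mathcal A_q$.

Draw $\theta\sim N(0,\nu^2I_p)$ independently of the noise, where $\nu^3=abp/(3nm^{3/2})$. The joint density of $\theta$ and the answers is
\[
\rho(\theta,y)\propto\exp\Big(-\frac{\|\theta\|_2^2}{2\nu^2}-\frac1{2b}\sum_j\big(y_j-f_\theta(x_j)\big)^2\Big),
\]
and almost surely
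\[
S:=\nabla_\theta\log\rho(\theta,Y)=-\frac\theta{\nu^2}+\frac1b\sum_j\eta_jx_j\,\mathbf 1\{|\theta^Tx_j|>t_j\}.
\]
For $x_j\ne0$, Markov's inequality gives $P(|\theta^Tx_j|>t_j)\le\nu\|x_j\|_2/t_j$. The terms of $S$ are centered and uncorrelated, so by \eqref{norms}
\[
E\|S\|_2^2=\frac p{\nu^2}+\frac1b\sum_j\|x_j\|_2^2\,P(|\theta^Tx_j|>t_j)\le\frac p{\nu^2}+\frac{6nm^{3/2}\nu}{ab}=\frac{3p}{\nu^2}.
\]
For fixed $y$, the function $\rho$ is locally Lipschitz in $\theta$, and both $\rho$ and $\nabla_\theta\rho$ have Gaussian decay. Integration by parts gives
\[
\int(\widehat\theta(y)-\theta)^T\nabla_\theta\rho\,d\theta=p\int\rho\,d\theta .
\]
Since $\widehat\theta-\theta$ and $S$ are square integrable, we may integrate over $y$ to get $E[(\widehat\theta-\theta)^TS]=p$. By Cauchy--Schwarz, $p^2\le R\cdot3p/\nu^2$. Thus $R\ge p\nu^2/3=(p/3)^{5/3}r_n/m$.
\end{proof}

Since $3^{-5/3}>0.16$ and $\frac1{16}(3/e)^{2/3}<0.067$, Theorem \ref{gauss} implies \eqref{target} in every case. When $2p$ divides $n$, it matches Assertion 2 of Theorem \ref{linp}. Coordinate CFD is within a factor $3.6$ of the minimax risk for $q=1,2$, and CFD in a rotated basis is within a factor $7.2$ for $q=\infty$. The proof uses the fact that $\mathcal A_q$ imposes no smoothness away from the origin, and we make no claim about globally smooth subclasses.

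\section{Conclusion}\label{sec:con}
The near optimality of CFD follows from two facts. A function in $\mathcal A$ can have slope of order $n^{-1/3}$ while its height is of order $n^{-1/2}$. An oracle of bounded variance can hide a function of that height from all $n$ queries with constant probability. The same function yields the exact linear risk, and one integration by parts gives the order of the general risk in all dimensions. The exact constant of the general minimax risk is not determined here. For $p=1$ and even $n$ it lies between $0.423$ and $0.573$.

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{alt} A.~Akhavan, S.~Louati, and A.~B. Tsybakov. Gradient-free stochastic optimization of derivatives under strong convexity. arXiv:2607.07249, 2026.

\bibitem{ah} A.~Alabdulkareem and J.~Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.

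\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.

\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725, 2016.

\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.

\bibitem{dl} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.}, 19:668--701, 1991.

\bibitem{gl} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{hotelling} H.~Hotelling. Some improvements in weighing and other experimental techniques. \emph{Ann. Math. Statist.}, 15:297--306, 1944.

\bibitem{llz} H.~Lam, H.~Li, and X.~Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.

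\bibitem{llp} H.~Li, H.~Lam, and Y.~Peng. Near-oracle robustification of finite-difference stochastic gradient estimators via cheap pilot calibration. arXiv:2607.23725, 2026.

\bibitem{loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

\bibitem{ou} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

\bibitem{sy} J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.}, 6:1122--1137, 1978.

\bibitem{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

\end{thebibliography}
\end{footnotesize}

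\appendix
\section{Deferred Proof}\label{app}

\begin{proof}[Proof of Theorem \ref{linp}]
\emph{Assertions 1 and 3.} The risk of a linear estimator is $B^2+V$, where $B$ is the supremum over $\mathcal A_q$ of the Euclidean norm of its bias and $V=b\sum_j\|w_j\|_2^2$. Assume that $B<\infty$. Put $k=p$ if $q=1$ or the estimator is sign-aligned, and $k=p^2$ otherwise. Take $s=2k/m$ in Lemma \ref{ramp} and define
\[
G(x)=g(\|x\|_q)\frac{x}{\|x\|_q},\quad G(0)=0,\qquad D=\tau I_p-\sum_jw_jG(x_j)^T .
\]
Then $G(x)=\tau x$ near $0$, $\|G(x)\|_q\le M$, and $\|G(x)-\tau x\|_q\le\frac a6\|x\|_q^3$. If $|u^Tz|\le\|z\|_q$ for all $z$, the function $u^TG$ lies in $\mathcal A_q$ and produces bias $-Du$, so $\|Du\|_2\le B$. We claim that $\tr D\le\sqrt k\,B$.
\begin{itemize}
\item In all cases $u$ may be any coordinate vector, which gives $\tr D\le pB$.
\item If $q=1$, then $u$ may be any element of $\{\pm1\}^p$. Averaging over these gives $\tr D=E[u^TDu]\le\sqrt p\,B$.
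\item Suppose that the estimator is sign-aligned. Since $\mathcal A_q$ contains all linear functions and $B<\infty$, we have $\sum_jw_jx_j^T=I_p$. Let $f(x_j)=\pm\frac a6\|x_j\|_q^3$, with the sign of the weights at $x_j$, and let $f=0$ elsewhere. Then $f\in\mathcal A_q$ and $\nabla f(0)=0$, so
\[
\tr D=\sum_jw_j^T\big(\tau x_j-G(x_j)\big)\le\sum_j\|w_j\|_1\frac a6\|x_j\|_q^3=\Big\|\sum_jw_jf(x_j)\Big\|_1\le\sqrt p\,B .
\]
\end{itemize}
By \eqref{norms}, $\sum_j\|G(x_j)\|_2^2\le nmM^2=2kb$. The claim and Cauchy--Schwarz now give
\[
p\tau=\tr D+\sum_jw_j^TG(x_j)\le\sqrt k\,B+\sqrt{2kV}\le\sqrt{3k(B^2+V)} .
\]
Hence $B^2+V\ge p^2\tau^2/(3k)=c\,p^2k^{-1/3}m^{-2/3}r_n$, which is the asserted bound in every case.

\medskip
\noindent\emph{Assertion 2.} Let $u_1,\dots,u_p$ be an orthonormal basis with $\|u_i\|_q\le\mu$ for all $i$. For $f\in\mathcal A_q$, the function $t\mapsto f(tu_i)$ lies in $\mathcal A$ with $a$ replaced by $a\mu^3$. By Theorem \ref{lin1}, CFD with $n/p$ evaluations estimates $u_i^T\nabla f(0)$ with MSE at most $c\,\mu^2p^{2/3}r_n$. Summing over $i$ bounds the risk by $c\,\mu^2p^{5/3}r_n$. The coordinate basis has $\mu=1$. For $q=\infty$ we use directions with small entries, as in weighing designs \cite{hotelling}. The discrete sine basis
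\[
(u_i)_l=\sqrt{\frac2{p+1}}\,\sin\frac{\pi il}{p+1},\qquad 1\le i,l\le p,
\]
is orthonormal and allows $\mu^2=2/p$.
\end{proof}

\noindent\emph{Remark on repeated points.} Assertion 3 would be false if weights at the same point could have opposite signs. Take $q=\infty$, $p=8$ and $n$ a multiple of $16$. A normalized Hadamard basis has $\mu^2=1/p$, so CFD along it has risk at most $c\,p^{2/3}r_n$. Replace each evaluation by two at the same point, one carrying the positive entries of its weight and the other the negative entries. Every weight is now nonnegative or nonpositive, the budget is $2n$, and the risk is unchanged. It is therefore at most $c\,(2p)^{2/3}r_{2n}<c\,p\,r_{2n}$.

\end{document}
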